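\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\yd}{y^\delta}
\newcommand{\gd}{g^\delta}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem*{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{de}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{xmpl}{Example}

\title[The final value problem under weighted white noise]{Exact minimax error of the final value problem under weighted white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

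\begin{document}
\begin{abstract}
We consider the backward heat equation on $\R^d$ with data corrupted by weighted white noise. In frequency space this is a multiplication equation, and the error of classical regularization is governed by the statistical effective ill-posedness of Math\'e, Nair and Hofmann. We ask whether this quantity also governs the best possible error. Under power-type source conditions the answer is negative for every weight. For Gaussian weights we find the exact asymptotics of the minimax error: the exponent, the logarithmic factor and, for $d\ge2$, the sharp constant. The optimal method is Tikhonov regularization in the spectral representation of the inverted harmonic oscillator, with a parameter that depends on the angular momentum. From the threshold of Hardy's uncertainty principle onward, the solution can be recovered without error. We conclude with the sharp constant under Sobolev smoothness, and with the gain afforded by weights of slower decay.
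\end{abstract}
\maketitle

\section{Introduction, background}\label{sec:intro}

The subject of this paper is the final value problem for the heat equation, that is, the ill-posed equation
\[
Ax=y,\qquad A:=e^{\tau\Delta},\quad \tau>0,
\]
with a non-compact operator in the real Hilbert space $L^2=L^2(\R^d)$. We observe
\begin{equation}\label{eq:data}
\yd=Ax+\delta\,w\dot W ,
\end{equation}
where $\dot W$ is Gaussian white noise and $0\ne w\in L^2$ is a known weight. Let $f(s):=\hat x(s)=\int e^{-is\cdot z}x(z)\,dz$ and $d\mu:=(2\pi)^{-d}ds$. The Fourier transform turns \eqref{eq:data} into the multiplication equation
\[
\gd(s)=b(s)f(s)+\delta\xi(s),\qquad b(s)=e^{-\tau|s|^2},
\]
with a centered process $\xi$ of constant variance $\norm{w}^2$.

Math\'e, Nair and Hofmann \cite{MNH} developed a regularization theory for such equations. Weighted white noise and the final value problem are their examples, see \cite[\S\S\,4.1, 4.2]{MNH}. (They normalize $\norm w=1$, which only rescales $\delta$.) They introduced the \emph{statistical effective ill-posedness}
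\[
D(\alpha):=\Big(\int_{\{b>\alpha\}}b^{-2}\,d\mu\Big)^{1/2},
\]
and proved that under a source condition with index function $\varphi$ the error of regularization is $O(\varphi(\alpha_*))$, where $\varphi(\alpha_*)=\delta D(\alpha_*)$. This bound does not depend on the shape of $w$. Does $D$ describe the difficulty of problem \eqref{eq:data}, or only the performance of multipliers? In the latter case, what is the best possible error?

For $\varphi(t)=t^\nu$ we show that the bound is not of optimal order for any weight, and we compute the best error for $w(z)=e^{-\gamma|z|^2}$. It is smaller than $\varphi(\alpha_*)$ by a power of $\delta$, and it vanishes once $\gamma$ reaches the threshold in the following form of Hardy's uncertainty principle.

\begin{fact}[see \cite{CP} and {\cite[Theorem 1]{EKPV}}]
If $T>0$, $v\in L^2$ and $e^{|z|^2/(4T)}e^{T\Delta}v\in L^2$, then $v=0$.
\end{fact}

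Statistical problems with non-compact operators were considered in \cite{Cav}, and the description of ill-posedness by multiplier functions was developed further in \cite{WH}. Sharp minimax constants go back to Pinsker \cite{Pin}; for severely ill-posed problems see \cite{GK,CGLT}. There the operator, the smoothness class and the noise covariance are diagonal in one basis, which is not so for \eqref{eq:data}. Spatially varying noise was studied in \cite{Pen} for mildly ill-posed problems on an interval, where locally large noise can slow down the rate. On the deterministic side, the closest work is that of Escauriaza, Kenig, Ponce and Vega \cite{EKPV}. The family of weights in Lemma~\ref{lem:factor}, and the logarithmic convexity that underlies our exponent, are due to them.

The paper is organized as follows. Section~\ref{sec:aux} fixes the notation and analyzes a second spectral representation, adapted to the noise. Section~\ref{sec:error} contains the error analysis. Proposition~\ref{prop:any} treats arbitrary weights, and the main result, Proposition~\ref{prop:main}, gives the exact asymptotics for Gaussian weights. Section~\ref{sec:other} deals with Sobolev smoothness and with weights of slower decay.

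\section{Notation and auxiliary results}\label{sec:aux}

We first introduce the error criterion. Then we relate the heat semigroup to the inverted harmonic oscillator, and study the spectral density of the latter. Throughout, $L:=\log(1/\delta)$, and $\norm\cdot$ is the norm of $L^2$ or the operator norm. The positive constants $c,C$ may change from line to line. Complex-valued functions occur as auxiliary objects.

\subsection{Minimax error}\label{sec:minimax}

The data \eqref{eq:data} form a random tempered distribution, $\scalar{\yd}{\psi}=\scalar{Ax}{\psi}+\delta W(w\psi)$ for $\psi$ in the Schwartz space $\mathcal S$, where $W$ is the isonormal process on $L^2$.

\begin{de}[minimax error]
For an index function $\varphi$ we let $M_\varphi:=\{\varphi(A)v:\ \norm v\le1\}$ and
\[
e(\delta)=e(\delta,w):=\inf_{\tilde x}\sup_{x\in M_\varphi}\lr{\E\norm{\tilde x-x}^2}^{1/2},
\]
the infimum being over all measurable functions $\tilde x$ of $\yd$.
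\end{de}

If functions of the data converge in mean square, uniformly over $M_\varphi$, then the limit is again a function of the data. Indeed, one fixed subsequence converges almost surely for every $x\in M_\varphi$. We shall also use two standard facts.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $|w_1|\le C|w_2|$, then $e(\delta,w_1)\le e(C\delta,w_2)$.
\item[(ii)] If $w>0$, $x\in M_\varphi$ and $\norm{Ax/w}\le\eps\delta$, then $e(\delta)^2\ge(1-\eps)\norm x^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), add independent noise $\delta(C^2w_2^2-w_1^2)^{1/2}\dot W'$ to the data, apply an estimator for $(C\delta,w_2)$, and average over $W'$. For (ii), the laws of the data under $x$ and $-x$ have total variation distance at most $\eps$, while $\norm{\tilde x-x}^2+\norm{\tilde x+x}^2\ge2\norm x^2$.
\end{proof}

The schemes of \cite{MNH} are multipliers $\Phi\gd$ with $\Phi(-s)=\overline{\Phi(s)}$. The squared worst-case error of any such multiplier equals
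\[
\norm{(1-\Phi b)\varphi(b)}_\infty^2+\delta^2\norm w^2\int|\Phi|^2d\mu .
\]
If the first norm is at most $(1-\eps)\varphi(\alpha)$, then $|\Phi|\ge\eps/b$ on $\{b>\alpha\}$. Hence the error of every multiplier is at least
\begin{equation}\label{eq:mult}
\min\{(1-\eps)\varphi(\alpha),\ \eps\delta\norm wD(\alpha)\},\qquad 0<\alpha,\eps<1 .
\end{equation}
So $\varphi(\alpha_*)$ is the best order among multipliers.

Except in \S\,\ref{sec:sobolev} we take $\varphi(t)=t^\nu$ with $\nu>0$, and we write
\[
T:=(1+\nu)\tau,\qquad \theta_0:=\frac{\nu}{1+\nu}.
\]
Thus $x=e^{\theta_0T\Delta}v$ and $Ax=e^{T\Delta}v$ with $\norm v\le1$. Polar coordinates give
\begin{equation}\label{eq:D}
D(\alpha)\asymp\alpha^{-1}\lr{\log(1/\alpha)}^{(d-2)/4},\qquad
\varphi(\alpha_*)\asymp\big(\delta L^{(d-2)/4}\big)^{\theta_0}.
\end{equation}

\subsection{A second spectral representation}

The inverted harmonic oscillator
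\[
B:=\tfrac12\lr{\Delta+|z|^2}
\]
is essentially self-adjoint on $C_c^\infty(\R^d)$, see \cite[Theorem X.38]{RS}. It commutes with orthogonal changes of variables and with complex conjugation. Let
\[
K_\zeta(z,y):=(2\pi\sin\zeta)^{-d/2}\exp\lr{-\frac{(|z|^2+|y|^2)\cos\zeta-2z\cdot y}{2\sin\zeta}}.
\]
By Mehler's formula, $e^{itB}$ has the kernel $K_{it}$ for real $t\ne0$, see e.g.~\cite{Car}. Differentiation gives
\begin{equation}\label{eq:dK}
\partial_\zeta K_\zeta=B_zK_\zeta=\lr{\frac{|z|^2+|y|^2-2z\cdot y\cos\zeta}{2\sin^2\zeta}-\frac d2\cot\zeta}K_\zeta .
\end{equation}
For $0<\beta<\pi/2$ we define a unitary dilation, a multiplier and a contraction by
\begin{gather*}
V_\beta u(z):=(\cos\beta)^{-d/2}u(z/\cos\beta),\\
G_\beta(z):=e^{-\frac12|z|^2\tan\beta},\qquad S_\beta:=V_\beta\, e^{\frac12(\tan\beta)\Delta}.
\end{gather*}
The identity below is a factorization of the kind familiar from the oscillator semigroup \cite{Howe}. The assertion about the core will allow us to apply functions of $B$ to the data.

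\begin{lem}\label{lem:factor}
Let $\mathcal C_\beta$ be the span of the functions $K_\zeta(\cdot,y)$ with $y\in\R^d$ and $0<\zeta<\pi/2-\beta$. Then $\mathcal C_\beta\subset G_\beta\mathcal S$, and $\mathcal C_\beta$ is a core for $e^{\beta B}$. Moreover, $S_\beta$ has the kernel $G_\beta(z)K_\beta(z,y)$, and
\[
S_\beta=G_\beta e^{\beta B}\ \text{ on }\dom e^{\beta B},\qquad S_\beta^*=e^{\beta B}G_\beta\ \text{ on }L^2 .
\]
\end{lem}
\begin{proof}
The inclusion holds because $\cot\zeta>\tan\beta$. Put $k_\zeta:=K_\zeta(\cdot,y)$. In the strip $0<\re\zeta<\pi/2$ we have $\re\cot\zeta>0$, so $\zeta\mapsto k_\zeta$ is holomorphic with values in $\mathcal S$. If $E$ is the spectral projection of $B$ for a bounded interval, then \eqref{eq:dK} yields $Ek_{\zeta+u}=e^{uB}Ek_\zeta$. Letting the interval grow, we obtain $e^{uB}k_\zeta=k_{\zeta+u}$ whenever $\zeta$ and $\zeta+u$ lie in the strip.

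Let $\phi$ be orthogonal to $(1+e^{\beta B})\mathcal C_\beta$. The holomorphic function $\scalar{k_\zeta+k_{\zeta+\beta}}{\phi}$ vanishes on $(0,\pi/2-\beta)$, and hence on the vertical lines through this interval. Thus $\scalar{F(B)(1+e^{\beta B})k_\zeta}{\phi}=0$ for all $F(\lambda)=e^{it\lambda}$. By uniqueness of Fourier transforms of measures this extends to all bounded Borel functions $F$, and so $\scalar{k_\zeta}{\phi}=0$. As $y$ varies, $k_\zeta$ runs through multiples of all translates of a Gaussian. Hence $\phi=0$, and $\mathcal C_\beta$ is a core.

The kernel of $S_\beta$ is read off from the heat kernel. A Gaussian integral then gives $S_\beta k_\zeta=G_\beta k_{\zeta+\beta}$ for real $\zeta$. So the first identity holds on the core, and therefore on the domain. The second follows by taking adjoints.
\end{proof}

\subsection{The localized spectral density}\label{sec:density}

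Fix $0<a<\pi/2$, and let $\kappa:=\tan a$ and $G:=G_a$. Choose a real orthonormal basis $(\mathcal Y_j)$ of spherical harmonics, of degrees $\ell_j$. Let $\Pi_j$ project onto the functions $u(|z|)\mathcal Y_j(z/|z|)$. For $d=1$ these are the even and the odd functions, with $\ell_j=0,1$. Each $\Pi_j$ commutes with $B$ and $G$.

\begin{lem}\label{lem:Q}
There is a bounded, norm differentiable family of non-negative operators $Q(\lambda)$, $\lambda\in\R$, such that $GF(B)G=\int F(\lambda)Q(\lambda)\,d\lambda$ weakly for bounded Borel functions $F$. It satisfies
\begin{equation}\label{eq:Qprime}
\norm{Q'(\lambda)}\le C|\lambda|^{-1}\log|\lambda|,\qquad|\lambda|\ge2,
\end{equation}
and each $Q(\lambda)\Pi_j$ has rank at most one.
\end{lem}
\begin{proof}
Let $U(t):=Ge^{itB}G$, so that $\norm{U(t)}\le1$. Since $|K_{it}|=|2\pi\sinh t|^{-d/2}$, the Hilbert--Schmidt norms of $U(t)$ and $U'(t)$ are $O(e^{-d|t|/2})$ for $|t|\ge1$. For $0<|t|\le1$, formula \eqref{eq:dK} expresses $U'(t)$ as a finite sum of operators $P_1Ge^{itB}GP_2$, with monomials $P_1,P_2$ and coefficients $O(t^{-2})$. Hence $\norm{U'(t)}\le Ct^{-2}$ there. By Fourier inversion the required family is
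\[
Q(\lambda):=\frac1{2\pi}\int e^{-it\lambda}U(t)\,dt .
\]
In the integral for $Q'(\lambda)$, the range $|t|\le|\lambda|^{-1/2}$ contributes $O(1/|\lambda|)$. One integration by parts on the remaining range gives \eqref{eq:Qprime}.

Let $u=\Pi_ju$ and $\phi_\lambda:=G^{-1}Q(\lambda)u\in L^2_{\rm loc}$. For $\chi\in C_c^\infty$, the continuous function $\scalar{\phi_\lambda}{\chi}$ is the density of the spectral measure of the pair $(Gu,\chi)$. Therefore $\scalar{\phi_\lambda}{B\chi}=\lambda\scalar{\phi_\lambda}{\chi}$, and $\phi_\lambda$ is a smooth solution of $B\phi=\lambda\phi$ with angular part $\mathcal Y_j$. Any two such solutions are proportional. For $d=1$ this follows from parity. For $d\ge2$ the Wronskian of their radial parts is a multiple of $|z|^{1-d}$ and is bounded near zero, so it vanishes.
\end{proof}

Consequently $m_j(\lambda):=\tr Q(\lambda)\Pi_j=\norm{Q(\lambda)\Pi_j}$ is continuous, and
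\begin{equation}\label{eq:HS}
\norm{GF(B)\Pi_j}_{\rm HS}^2=\int|F|^2m_j\,d\lambda .
\end{equation}
We need $m_j$ near $\lambda=-n$ for large real $n$. Put
\[
m_*:=(8\pi\kappa n)^{-1/2},\qquad \varrho_j:=\exp\lr{-\kappa\ell_j^2/(2n)}.
\]
For $d\ge2$ the degree $\ell$ has multiplicity $\sim2\ell^{d-2}/(d-2)!$. Comparison with an integral gives, for fixed $\sigma>0$ and $n\to\infty$,
\begin{equation}\label{eq:count}
\sum_j\varrho_j^{1/\sigma}\sim\frac{2\sqrt\pi}{\Gamma(d/2)}\lr{\frac{\sigma n}{2\kappa}}^{(d-1)/2}.
\end{equation}
This is also true for $d=1$, where the right-hand side equals $2$.

\begin{lem}\label{lem:m}
As $n\to\infty$ we have $\sup_j|m_j(-n)/m_*-\varrho_j|\to0$. For fixed $c_0>0$ the numbers
\[
\eta_j:=\int e^{-c_0|u|}\,\big|m_j(u-n)/m_*-\varrho_j\big|\,du
\]
satisfy $\sup_j\eta_j\to0$ and $\sum_j\eta_j=o(n^{(d-1)/2})$.
\end{lem}
\begin{proof}
Write $\ell=\ell_j$. For $0<\zeta<a$ define $\omega>0$ by
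\[
\cosh\omega=\cos\zeta+\kappa\sin\zeta=\cos(a-\zeta)/\cos a .
\]
By Lemma~\ref{lem:factor}, $Ge^{\zeta B}G$ is everywhere defined and has the kernel
\[
(2\pi\sin\zeta)^{-d/2}\exp\lr{-\frac{(|z|^2+|y|^2)\cosh\omega-2z\cdot y}{2\sin\zeta}}.
\]
A dilation replaces $\sin\zeta$ by $\sinh\omega$, which yields the classical Mehler kernel of $\exp(-\frac\omega2(|z|^2-\Delta))$. On the range of $\Pi_j$ the operator $\frac12(|z|^2-\Delta)$ has the simple eigenvalues $\ell+d/2+2k$, $k\ge0$. Taking traces, we obtain
\begin{equation}\label{eq:Laplace}
\mathcal M_\ell(\zeta):=\int e^{\zeta\lambda}m_j(\lambda)\,d\lambda=\sum_{k\ge0}e^{-(\ell+d/2+2k)\omega}=\frac{e^{-(\ell+d/2)\omega}}{1-e^{-2\omega}} .
\end{equation}

For $0<\re\zeta<a$ the real part of $\cos(a-\zeta)/\cos a$ exceeds $\cosh\im\zeta$. So $\omega$ and \eqref{eq:Laplace} extend holomorphically to this strip, with $\re\omega>|\im\zeta|$. Near zero, $\omega=\sqrt{2\kappa\zeta}\,(1+O(\zeta))$. Hence, in the whole strip,
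\[
\re\omega\ge c\max\{|\zeta|^{1/2},|\zeta|\},\qquad
|\omega'|=\Big|\frac{\sin(a-\zeta)}{\cos a\,\sinh\omega}\Big|\le C\big(1+|\zeta|^{-1/2}\big).
\]
Differentiating the series we find, with constants independent of $\ell$,
\[
|\mathcal M_\ell'(\zeta)|\le C|\omega'|(\re\omega)^{-2}e^{-\ell\re\omega/2}\le C|\zeta|^{-3/2}e^{-c\ell|\zeta|^{1/2}} .
\]
Fourier inversion on the line $\re\zeta=1/n$ now gives
\[
\sqrt n\,m_j(-n)=-\frac1{2\pi i}\int_{\re u=1}e^u\,\frac{d}{du}\Big[n^{-1/2}\mathcal M_\ell(u/n)\Big]\,du ,
\]
with an integrand bounded by $C|u|^{-3/2}e^{-c\ell/\sqrt n}$. In particular
\begin{equation}\label{eq:mbound}
m_j(-n)\le Cn^{-1/2}e^{-c\ell/\sqrt n}\qquad\text{for large }n.
\end{equation}
If $n\to\infty$ and $\ell/\sqrt n\to r\in[0,\infty)$, then the bracket converges locally uniformly in $\re u>0$ to
\[
\frac{e^{-r\sqrt{2\kappa u}}}{2\sqrt{2\kappa u}}=\int_0^\infty e^{-ut}\,\frac{e^{-\kappa r^2/(2t)}}{\sqrt{8\pi\kappa t}}\,dt .
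\]
By dominated convergence, $m_j(-n)/m_*\to e^{-\kappa r^2/2}$. Together with \eqref{eq:mbound} this proves the first assertion.

We split $\eta_j$ at $|u|=n/2$. By \eqref{eq:mbound} the inner part is at most $Ce^{-c\ell_j/\sqrt n}$. By the first assertion and dominated convergence it tends to zero uniformly in $j$. So the inner parts sum to $o(n^{(d-1)/2})$. For $|u|>n/2$ and fixed $0<\zeta<\min\{a,c_0/8\}$ we have $e^{-c_0|u|}\le e^{-c_0n/8}e^{\zeta(u-n)}$. Since $\sum_j\mathcal M_{\ell_j}(\zeta)<\infty$, and in view of \eqref{eq:count}, the sum of the outer parts is exponentially small.
\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Error under arbitrary weights}

Almost all of the variance of spectral cut-off comes from a thin shell of frequencies. Just outside this shell we observe nearly the same noise and little signal, so the noise can be subtracted.

\begin{prop}\label{prop:any}
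For every weight $w\in L^2$ and every $\nu>0$ we have $e(\delta)=o(\varphi(\alpha_*))$ as $\delta\to0$.
\end{prop}
\begin{proof}
Let $\{b>\alpha\}=\{|s|<R\}$. Put $\Sigma:=\{R-R^{-1/2}<|s|<R\}$ and $s':=s+R^{-1/2}s/|s|$, and consider
\[
f^\delta_\alpha(s):=\chi_{\{|s|<R\}}\,\frac{\gd(s)-\chi_\Sigma(s)\,\gd(s')}{b(s)} .
\]
On $\Sigma$ we have $b(s')<\alpha<b(s)$, and $s\mapsto s'$ is injective with Jacobian at least one. So the squared bias is at most $2\int_{\{b\le\alpha\}}|f|^2d\mu\le2\varphi(\alpha)^2$. As $\alpha\to0$, the ball $\{|s|\le R-R^{-1/2}\}$ contributes $\delta^2o(D(\alpha)^2)$ to the variance, by \eqref{eq:D}. So does $\Sigma$, because
\[
\E|\xi(s)-\xi(s')|^2\le\int\min\{4,|z|^2/R\}\,w(z)^2\,dz\to0 .
\]
The choice $\alpha=\eps\alpha_*$ gives $\limsup e(\delta)^2/\varphi(\alpha_*)^2\le2\eps^{2\nu}$ for every $\eps>0$.
\end{proof}

\subsection{Error under Gaussian weights}

Let $w(z)=e^{-\gamma|z|^2}$ with $\gamma>0$. If $4\gamma T<1$, then we define angles $0<a<h<\pi/2$ and an exponent $\theta$ by
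\begin{equation}\label{eq:angles}
\sin^2h=4\gamma T,\qquad \kappa=\tan a=\theta_0\tan h,\qquad\theta:=\frac ah .
\end{equation}
Strict convexity of the tangent shows that $\theta_0<\theta<1$. Moreover, $\theta\to\theta_0$ as $\gamma\to0$, and $\theta\to1$ as $4\gamma T\to1$.

\begin{prop}\label{prop:main}
Let $\varphi(t)=t^\nu$ and $w(z)=e^{-\gamma|z|^2}$.
\begin{enumerate}
\item[(i)] If $4\gamma T<1$ and $d\ge2$, then as $\delta\to0$,
\begin{equation}\label{eq:main}
e(\delta)^2\sim\frac{\sqrt\pi}{4\sin(\pi\theta)\sqrt{2\kappa hL}}
\left[\frac{2\sqrt\pi}{\Gamma(d/2)}\lr{\frac{\theta L}{2\kappa h}}^{\frac{d-1}2}\delta^2\right]^{\theta},
\end{equation}
and this is attained by linear estimators. For $d=1$ the right-hand side is an asymptotic upper bound, and a lower bound up to a constant factor. So in every dimension
\[
e(\delta)\asymp\delta^\theta L^{((d-1)\theta-1)/4}.
\]
\item[(ii)] If $4\gamma T\ge1$, then $e(\delta)=0$ for every $\delta>0$.
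\end{enumerate}
\end{prop}

\begin{xmpl}
Let $d=3$, $\tau=1$ and $\nu=1/2$. For every weight the best multiplier has an error of order $\delta^{1/3}L^{1/12}$. For $w(z)=e^{-|z|^2/8}$ we find $h=\pi/3$ and $a=\pi/6$, and
\[
e(\delta)^2\sim\frac{3\sqrt3}{4\sqrt{2\pi}}\,\delta .
\]
For $w(z)=e^{-|z|^2/6}$ the minimax error is zero.
\end{xmpl}

\begin{rem}
By Lemma~\ref{lem:basic}(i), the order in (i) persists for $w\asymp e^{-\gamma|z|^2}$, and (ii) holds whenever $|w|\le Ce^{-|z|^2/(4T)}$. We do not determine the sharp constant for $d=1$.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
The pairs $(e^{T\Delta}\psi,w\psi)$ with $\psi\in\mathcal S$ are dense in $L^2\oplus L^2$. Indeed, if $(v,u)$ is orthogonal to them, then $e^{T\Delta}v=-wu$. The Fact gives $v=0$, and hence $u=0$. So for each $\phi\in L^2$ there are $\psi_k$ with $e^{T\Delta}\psi_k\to\phi$ and $w\psi_k\to0$. Then $\scalar{\yd}{\psi_k}\to\scalar v\phi$ in mean square, uniformly for $\norm v\le1$. Letting $\phi$ run through an orthonormal basis, we recover $v$, and hence $x$, almost surely.
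\end{proof}

The rest of this section proves assertion (i).

\subsection{Turning to a multiplication equation for $B$}\label{sec:reduction}

Unitary dilations preserve white noise and the product $\gamma T$. We may therefore assume that
\begin{equation}\label{eq:units}
T=\tfrac12\tan h,\qquad\gamma=\tfrac12\sin h\cos h .
\end{equation}
Then $\theta_0T=\frac12\tan a$ and $w(z/\cos h)=G_h(z)$. Thus we have to estimate $V_ax=S_av$ from
\[
V_h\yd=S_hv+\delta G_h\dot W,
\]
with a new white noise $\dot W$. By Lemma~\ref{lem:factor}, for real $\chi\in\mathcal C_h$ we may test these data with $\chi/G_h$, and we obtain
\[
Z(\chi):=\scalar{v}{e^{hB}\chi}+\delta W(\chi).
\]
Since $\mathcal C_h$ is a core, $Z(\chi)$ is a function of the data for every real $\chi\in\dom e^{hB}$. In the spectral variable $\lambda$ of $B$ the multiplier is thus $e^{h\lambda}$, and the noise is white. The target $S_av$ contains the factor $G=G_a$, for which we use \S\,\ref{sec:density}.

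Let $N:=\sum_j\varrho_j^{1/\theta}$, which increases with $n$. We determine $n$ and $\alpha$ by the \emph{a priori} choice
\begin{equation}\label{eq:choice}
\alpha:=e^{-2hn}=\delta^2N ,
\end{equation}
and we put
\[
I:=\frac{\pi}{2h\sin\pi\theta},\qquad\cR:=m_*I\alpha^\theta .
\]
Then $n\sim L/h$, and by \eqref{eq:count} the number $\cR$ is asymptotic to the right-hand side of \eqref{eq:main}.

Fix $0<\eps<1$, and let
\[
\alpha_j:=\alpha\max\{\varrho_j,\eps\}^{-1/\theta},\qquad F_j(\lambda):=\frac{\alpha_je^{a\lambda}}{\alpha_j+e^{2h\lambda}} .
\]
The substitution $t=e^{2h\lambda}/\alpha_j$ leads to beta integrals, which give
\begin{equation}\label{eq:beta}
\begin{gathered}
\int F_j^2\,d\lambda=(1-\theta)I\alpha_j^\theta,\qquad
\int e^{2h\lambda}F_j^2\,d\lambda=\theta I\alpha_j^{1+\theta},\\
\int e^{a\lambda}F_j\,d\lambda=I\alpha_j^\theta .
\end{gathered}
\end{equation}
Since $1\le\alpha_j/\alpha\le\eps^{-1/\theta}$, the three integrands, divided by $\alpha^\theta$, $\alpha^{1+\theta}$ and $\alpha^\theta$ respectively, are bounded by $C_\eps e^{-c_0|\lambda+n|}$ uniformly in $j$. Hence Lemma~\ref{lem:m} applies to them.

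\subsection{Bounding bias and variance}

We use Tikhonov regularization with parameter $\alpha_j$ on the range of $\Pi_j$, that is,
\[
\cT:=\sum_jG\,\frac{e^{(a+h)B}}{\alpha_j+e^{2hB}}\,\Pi_j .
\]
By Lemma~\ref{lem:factor}, the operator $e^{hB}\cT^*=\sum_je^{2hB}(\alpha_j+e^{2hB})^{-1}\Pi_jS_a^*$ is everywhere defined and bounded. With a real orthonormal basis $(\phi_k)$ we estimate $S_av$ by $\sum_kZ(\cT^*\phi_k)\phi_k$. We shall see that $\cT$ is a Hilbert--Schmidt operator, so this series converges almost surely. The mean squared error is
\[
\sum_j\norm{GF_j(B)\Pi_jv}^2+\delta^2\norm{\cT}_{\rm HS}^2 .
\]
We apply \eqref{eq:HS}, Lemma~\ref{lem:m} and \eqref{eq:beta}. Because $\varrho_j\alpha_j^\theta\le\alpha^\theta$, the squared bias is at most
\[
\sup_j\int F_j^2m_j\,d\lambda\le(1-\theta+o(1))\,\cR .
\]
The variance equals
\[
\delta^2\sum_j\alpha_j^{-2}\int e^{2h\lambda}F_j^2m_j\,d\lambda
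=\frac{\delta^2\theta\cR}{\alpha}\Big(\sum_j\varrho_j\max\{\varrho_j,\eps\}^{\frac{1-\theta}\theta}+o(N)\Big).
\]
By \eqref{eq:count} the last sum is at most $N(1+C\eps^{(1-\theta)/\theta})$, with $C$ independent of $\eps$. Using \eqref{eq:choice}, and letting $\eps\to0$ after $\delta\to0$, we arrive at $\limsup e(\delta)^2/\cR\le1$ for every $d\ge1$.

\subsection{The lower bound}

In the range of each $\Pi_j$ we select a hardest one-dimensional subproblem, in the spirit of \cite{Don}. These are then combined by a Gaussian prior, as in \cite{Pin}.

Let $J:=\{j:\varrho_j\ge\eps\}$. For $j\in J$ let $\psi_j=\Pi_j\psi_j$ be a real unit eigenvector of $Q(-n)$ with eigenvalue $m_j(-n)$, and put $v_j:=F_j(B)G\psi_j$. The spectral measure of $G\psi_j$ has the density $\scalar{Q(\lambda)\psi_j}{\psi_j}$. At $\lambda=-n$ this equals $m_*(\varrho_j+o(1))$. Since $Q$ is bounded and satisfies \eqref{eq:Qprime},
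\[
\int e^{-c_0|\lambda+n|}\,\norm{Q(\lambda)-Q(-n)}\,d\lambda=O(n^{-1}\log n)=o(m_*).
\]
Hence \eqref{eq:beta} and $\varrho_j\alpha_j^\theta=\alpha^\theta$ yield, uniformly for $j\in J$,
\begin{equation}\label{eq:vj}
\norm{v_j}^2\sim(1-\theta)\cR,\quad\norm{e^{hB}v_j}^2\sim\theta\alpha_j\cR,\quad
\beta_j:=\scalar{S_av_j}{\psi_j}\sim\cR .
\end{equation}

If $d=1$, then $\alpha_j\sim2\delta^2$. We take $v=cv_j/\norm{v_j}$ with a small constant $c$. Since $\norm{Ax/w}=\norm{e^{hB}v}$ and $\norm x=\norm{S_av}$, Lemma~\ref{lem:basic}(ii) bounds $e(\delta)^2$ from below by a constant multiple of $\cR$.

Now let $d\ge2$. Let $v=\sum_{j\in J}t_jv_j$ with independent centered normal $t_j$ of variances
\[
\sigma_j^2:=\frac{\delta^2}{(1-\theta)\alpha_j\cR}=\frac{\varrho_j^{1/\theta}}{(1-\theta)N\cR}.
\]
The Riemann sums $N^{-1}\sum_{j\in J}\varrho_j^{1/\theta}$ converge to a limit $P_\eps<1$, and $P_\eps\to1$ as $\eps\to0$. The $v_j$ are orthogonal. So $\E\norm v^2\to P_\eps$, and the variance of $\norm v^2$ is $O(1/N)$. As $N\to\infty$, the event $\{\norm v>1\}$ has probability $o(1)$.

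The data are $G_h(e^{hB}v+\delta\dot W)$, and the vectors $e^{hB}v_j$ are orthogonal. By \eqref{eq:vj}, the posterior variance of $t_j$ is
\[
\big(\sigma_j^{-2}+\delta^{-2}\norm{e^{hB}v_j}^2\big)^{-1}\sim(1-\theta)\sigma_j^2 .
\]
Consider the vector $(\scalar{S_av}{\psi_j})_{j\in J}=(\beta_jt_j)_{j\in J}$. Its Bayes risk is asymptotic to $\sum_{j\in J}\cR^2(1-\theta)\sigma_j^2\sim P_\eps\cR$.

The $\psi_j$ are orthonormal, so an estimator of $S_av$ yields an estimator of this vector with no larger loss. The squared length of the vector is at most $C\cR\norm v^2$. We may therefore project the estimator onto the ball of radius $\sqrt{C\cR}$ without increasing its loss on $\{\norm v\le1\}$. The complementary event then contributes at most
\[
C\cR\,\E\big[(1+\norm v^2)\chi_{\{\norm v>1\}}\big]=o(\cR)
\]
to the average risk. Thus $\liminf e(\delta)^2/\cR\ge P_\eps$. Letting $\eps\to0$ completes the proof of Proposition~\ref{prop:main}.\qed

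\section{Other smoothness classes and other weights}\label{sec:other}

\subsection{Sobolev smoothness}\label{sec:sobolev}

Let $\varphi(t)=(1+\log(1/t))^{-p}$ for $0<t\le1$, with $p>0$. Then $M_\varphi$ is the Sobolev ball $\{\norm{(1-\tau\Delta)^px}\le1\}$. Spectral cut-off with $\alpha=\delta^{1-\eps}$, and \eqref{eq:mult} with $\alpha=\delta^{1+\eps}$, show that the error of the best multiplier is asymptotic to $L^{-p}$ for every weight. Here a Gaussian weight changes the constant.

\begin{prop}\label{prop:sobolev}
Let $d\ge1$ and $w(z)=e^{-\gamma|z|^2}$. If $4\gamma\tau=\sin^2h$ with $0<h<\pi/2$, then on the Sobolev ball
\[
e(\delta)\sim(h\cot h)^p\,L^{-p}.
\]
If $4\gamma\tau\ge1$, then $e(\delta)=0$.
\end{prop}
\begin{proof}
The last claim is proved as Proposition~\ref{prop:main}(ii), with $T=\tau$.

For the upper bound fix $0<t<\tau$. Since $\norm x\le1$, Proposition~\ref{prop:main} applies with $v=x$, $T=\tau$ and $\theta_0=t/\tau$. It yields an estimator of $e^{t\Delta}x$ with error at most $\delta^{\theta_t+o(1)}$, where $\theta_t=h^{-1}\arctan(\frac t\tau\tan h)$. Multiply its Fourier transform by $e^{t|s|^2}$ on $\{t|s|^2\le(1-\eps)\theta_tL\}$, and by zero elsewhere. This estimates $x$ with error at most
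\[
\delta^{\eps\theta_t+o(1)}+\big((1-\eps)\theta_tL\tau/t\big)^{-p}.
\]
It remains to note that $\theta_t\tau/t\to(\tan h)/h$ as $t\to0$.

For the lower bound assume \eqref{eq:units} with $T=\tau$. Let $n:=(1+\eps)L/h$ and $M:=2\eps L/h^2$, choose $s_0\in\R^d$ with $|s_0|^2=2n$, and put
\[
u(z):=\pi^{-d/4}e^{is_0\cdot z-|z|^2/2},\qquad x:=\exp\lr{-(B+n)^2/M}u .
\]
The function $(B+n)u=(|z|^2-is_0\cdot z-d/2)u$ has squared norm $O(n)$, so $\norm x\ge c_\eps>0$ by Jensen's inequality. By Lemma~\ref{lem:factor},
\[
\norm{Ax/w}=\norm{e^{hB}x}\le e^{-hn+h^2M/4}=\delta^{1+\eps/2}.
\]
Next, $x$ is the average of $e^{it(B+n)}u$ over a centered normal $t$ of variance $2/M$. By Mehler's formula, $|\widehat{e^{itB}u}|^2d\mu$ is the normal law with mean $s_0\cosh t$ and covariance $\frac12\cosh(2t)$ times the identity. Put $X:=(n\tan h)^{-p}(1-\tau\Delta)^p$, and note that $\tau|s_0|^2=n\tan h$. Then $\norm{(X-1)e^{itB}u}$ is at most $Ce^{2p|t|}$, and it tends to zero as $n\to\infty$ and $t\to0$. Hence $\norm{(X-1)x}\to0$.

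Take the real or the imaginary part of $x$, whichever has the larger norm, and scale it to the boundary of $M_\varphi$. Its norm is then asymptotic to $(n\tan h)^{-p}$. Lemma~\ref{lem:basic}(ii) gives $e(\delta)\ge(1-o(1))(n\tan h)^{-p}$, and we let $\eps\to0$.
\end{proof}

\subsection{Weights of slower decay}

We return to $\varphi(t)=t^\nu$. For weights of stretched exponential decay the gain is less than a power of $\delta$. It is expressed by the Poisson kernel of the strip $0<\im\zeta<1$. Let
\[
\mathcal P_\sigma(r):=\frac{\sin\pi\sigma}{2(\cosh\pi r+\cos\pi\sigma)},\qquad
c_q(\sigma):=\int_\R|r|^q\,\mathcal P_\sigma(r)\,dr,\qquad0<\sigma<1 .
\]
The harmonic measure at $i\sigma$ has density $\mathcal P_\sigma$, of mass $\sigma$, on the upper edge, and density $\mathcal P_{1-\sigma}$ on the lower edge.

\begin{prop}\label{prop:stretched}
Let $0<q<2$ and $\gamma>0$. Let $w$ be continuous and positive, with $\log(1/w(z))\sim\gamma|z|^q$ as $|z|\to\infty$. Then
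\[
e(\delta)=\delta^{\theta_0}\exp\lr{-(\gamma+o(1))\,c_q(\theta_0)\,(4TL)^{q/2}}.
\]
\end{prop}
\begin{proof}
By Lemma~\ref{lem:basic}(i) we may assume that $w=w_\gamma:=e^{-\gamma|z|^q}$. We shall use that for $0<\gamma_1<\gamma_2$ there is $C$ with
\begin{equation}\label{eq:elem}
\gamma_1|z+u|^q\le\gamma_2|z|^q+C|u|^q,\qquad z,u\in\R^d .
\end{equation}

\emph{A stability estimate.} This step adapts Hirschman's form of the three lines theorem \cite{Hir}. Fix $0<\gamma'<\gamma$, and put $\tau':=\tau+1/L$, $T':=T+1/L$ and $Y:=(4T'L)^{1/2}$. Suppose that $\norm v\le1$ and that $g:=e^{T'\Delta}v$ satisfies $\norm{g/w_{\gamma'}}\le\delta$. We claim that, uniformly in $v$,
\begin{equation}\label{eq:stab}
\norm{e^{\nu\tau\Delta}v}\le\Omega:=\delta^{\theta_0}\exp\big(-(\gamma'+o(1))c_q(\theta_0)Y^q\big).
\end{equation}
The function $g$ is entire, and bounded where the imaginary part of its argument is bounded. By Plancherel's theorem, $\norm{g(\cdot+iy)}\le e^{|y|^2/(4T')}$ and
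\begin{equation}\label{eq:SB}
\norm{e^{\nu\tau\Delta}v}^2=(2\pi\tau')^{-d/2}\int\norm{g(\cdot+iy)}^2e^{-|y|^2/(2\tau')}\,dy .
\end{equation}
Write $y=\sigma y_0$ with $|y_0|=Y$. For $0<\sigma<1$, subharmonicity gives
\begin{multline*}
\log|g(z+iy)|\le\int\log|g(z+ry_0)|\,\mathcal P_{1-\sigma}(r)\,dr\\
+\int\log|g(z+ry_0+iy_0)|\,\mathcal P_\sigma(r)\,dr .
\end{multline*}
In the first integral we write $g=w_{\gamma'}\cdot(g/w_{\gamma'})$. Since $\mathcal P_{1-\sigma}$ is even and decreasing in $|r|$,
\[
\int|z+ry_0|^q\,\mathcal P_{1-\sigma}(r)\,dr\ge Y^qc_q(1-\sigma).
\]
Jensen's inequality in $r$ and H\"older's inequality in $z$ now yield
\[
\norm{g(\cdot+iy)}\le\delta^{1-\sigma}e^{\sigma L}\exp\big(-\gamma'Y^qc_q(1-\sigma)\big).
\]
Let $\sigma_0:=\tau'/T'=1-\theta_0+O(1/L)$. For $\sigma<1$ the square root of the integrand in \eqref{eq:SB} is thus at most
\[
\exp\big(-(1-\sigma_0)L-L(\sigma-\sigma_0)^2/\sigma_0-\gamma'Y^qc_q(1-\sigma)\big).
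\]
For $\sigma\ge1$ it is at most $\exp(-\sigma^2L(1/\sigma_0-1))$, where $1/\sigma_0-1\to\nu>\theta_0$. Since $c_q$ is continuous and positive, $Y^q=o(L)$ and $\log L=o(Y^q)$, the claim \eqref{eq:stab} follows.

\emph{The upper bound.} Let $\tilde v$ minimize
\[
\mathcal J(u):=\norm u^2+\delta^{-2}\norm{(e^{T'\Delta}u-e^{\Delta/L}\yd)/w_{\gamma'}}^2 .
\]
It is measurable, being the limit of the linear estimators obtained with $w_{\gamma'}+1/k$ in place of $w_{\gamma'}$. Let $H$ be the kernel of $e^{\Delta/L}$. For the true source element $v$, inequality \eqref{eq:elem} gives
\[
\E\mathcal J(v)\le1+\iint H(u)^2e^{2\gamma'|z+u|^q-2\gamma|z|^q}\,du\,dz\le CL^{d/2}.
\]
As $\mathcal J(\tilde v)\le\mathcal J(v)$, estimate \eqref{eq:stab} applies to $(\tilde v-v)/(2\mathcal J(v)^{1/2})$. Hence $e(\delta)\le CL^{d/4}\Omega$, and we let $\gamma'\uparrow\gamma$.

\emph{The lower bound.} Now fix $\gamma'>\gamma$, and put $Y:=(4TL)^{1/2}$ and $\Lambda:=\gamma'Y^q$. Let $\Psi$ be holomorphic in the strip, with
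\[
\re\Psi(r+i\sigma)=-\int|r+r'|^q\,\mathcal P_\sigma(r')\,dr' .
\]
This real part has the boundary values $0$ at $\sigma=0$ and $-|r|^q$ at $\sigma=1$. The function $u(\zeta):=\exp(\Lambda\Psi(\zeta)-\zeta^2)$ satisfies $|u(r+i\sigma)|\le e^{1-r^2}$, so it belongs to the Hardy space of the strip. For $z=(z_1,z')$ and $0\le\sigma\le1$ put
\[
u_\sigma(z):=u(z_1/Y+i\sigma)\,e^{-|z'|^2},\qquad v:=e^{iz_1\sqrt{L/T}}\,u_0 .
\]
By the Paley--Wiener theorem $\hat u_\sigma(s)=e^{-\sigma Ys_1}\hat u_0(s)$, and therefore
\begin{equation}\label{eq:Galilei}
e^{\sigma T\Delta}v=\delta^\sigma e^{iz_1\sqrt{L/T}}\,e^{\sigma T\Delta}u_\sigma .
\end{equation}
We have $\norm v\le CY^{1/2}$ and $|u_1(z)|\le e^{1-\gamma'|z_1|^q-|z'|^2}$. Using \eqref{eq:elem} and $q<2$, we get $|e^{T\Delta}u_1|\le Cw_{\gamma''}$ for some $\gamma''>\gamma$. Hence $\norm{e^{T\Delta}v/w}\le C\delta$.

It remains to bound \eqref{eq:Galilei} from below at $\sigma=\theta_0$. The gradient estimate for harmonic functions gives $|\Psi'(r+i\theta_0)|\le C(1+r^2)$. Integrating over $|z_1|\le Y/\Lambda$, we find
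\[
\norm{u_{\theta_0}}^2\ge c\,(Y/\Lambda)\,e^{-2\Lambda c_q(\theta_0)}.
\]
Also $|\partial_1u_{\theta_0}|\le C(\Lambda/Y)(1+r^2)|u_{\theta_0}|$, where $r=z_1/Y$. Outside a fixed bounded interval of $r$ we have $\re\Psi(r+i\theta_0)\le-c_q(\theta_0)-1$, so that region is negligible. Thus
\[
\norm{\nabla u_{\theta_0}}^2/\norm{u_{\theta_0}}^2\le C(1+\Lambda^2/Y^2)=o(\Lambda).
\]
By Jensen's inequality in frequency space, $\norm{e^{\theta_0T\Delta}u_{\theta_0}}\ge e^{-o(\Lambda)}\norm{u_{\theta_0}}$. Consequently
\[
\norm{e^{\theta_0T\Delta}v}\ge\delta^{\theta_0}e^{-\Lambda(c_q(\theta_0)+o(1))}.
\]
We apply Lemma~\ref{lem:basic}(ii), taking as source element the real or the imaginary part of $v/(CY^{1/2})$. Letting $\gamma'\downarrow\gamma$ finishes the proof.
\end{proof}

\begin{rem}
The function $w^2$ is the spectral density of the stationary process $\xi$. The error of a multiplier depends on it only through $\int w^2$. In Proposition~\ref{prop:stretched} the noise level is in effect multiplied by a geometric mean of $w$ over distances of order $\sqrt L$, in analogy with the Szeg\H{o}--Kolmogorov formula for the prediction error.
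\end{rem}

\end{document}
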